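# Input thresholds for Koopman-based sum-of-squares controller design

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study when the global sum-of-squares (SOS) programs used for controller design with bilinear Koopman surrogate models have a solution. Consider a surrogate with $N$ observables and an unstable drift matrix whose unstable eigenvalues have geometric multiplicity one. We prove that the continuous-time program of Strässer et al. needs exactly $\max\{N\#N,\,N+1\}$ inputs to be solvable on more than a null set of input matrices. Here, $N\#N=2N-O(\log N)$ is the least target dimension of a nonsingular bilinear map on $\mathbb R^N\times\mathbb R^N$. The lower bound holds for all polynomial degrees and arbitrarily small error bounds. With a denominator, the threshold drops to $N+1$ in continuous and discrete time, whereas two inputs suffice for the underlying continuous-time Lyapunov inequality. We also treat least-squares surrogates with at most $N$ inputs, independently sampled experiments, analytic dynamics, and an analytic dictionary that is invariant under none of the nonzero test inputs. With probability one, every solution of the programs then already certifies the uncontrolled surrogate.

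## 1 Introduction

Koopman methods approximate a nonlinear control system by a bilinear one in lifted coordinates. The SafEDMD framework supplements this surrogate with a proportional error bound, so that robust control yields guarantees for the original system [3]. Its first designs used linear matrix inequalities (LMIs) on a bounded part of the lifted space. To reduce their conservatism, Strässer et al. proposed SOS programs on the whole lifted space, with rational controllers in discrete time [2] and polynomial controllers in continuous time [1]. These programs belong to the state-dependent matrix approach of [6] and feature in recent surveys [4, 5].

The guarantees assume that the program has a solution. An analysis of feasibility is left for future work in [2], and [1] suggests that rational controllers might improve the continuous-time design. Several related limitations are known. Polynomial feedback is inadequate for the global stabilization of unstable discrete-time bilinear systems [7], and SOS tests can miss valid Lyapunov functions of a given degree [9]. Closest to our question is the work of Hanna et al. [8] on homogeneous bilinear models, which have no additive input term. They show that a quadratic control Lyapunov function forces stabilizability by a constant input if there is one input. For several inputs, their result assumes that a semidefinite relaxation is exact.

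In this paper, we determine how far the SOS designs can be improved by higher degrees, smaller error bounds, and denominators. We make three contributions.

1. For surrogates outside a proper algebraic subset, we characterize solvability exactly. For the polynomial program, the characterization covers every input dimension except $m=2N-2$.
2. We deduce the number of inputs that an unstable surrogate generically needs. It always exceeds $N$, and for the program of [1] it is $2N-O(\log N)$. For large $N$, a denominator nearly halves this number when the unstable eigenvalues have geometric multiplicity one.
3. For $m\le N$, we show that the obstruction occurs almost surely in SafEDMD itself, under an analyticity and non-invariance assumption. This covers the numerical example of [1].

The obstruction differs from that of [8], since it persists on open sets of surrogates that do have a global robust quadratic Lyapunov function.

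Our constructions use Cimprič's Positivstellensätze for matrix polynomials [10]. The lower bound uses the principle that real points at infinity prevent bounded polynomials from having poles, which we take from Scheiderer [11] and Plaumann and Scheiderer [12]. The topological lower bounds on $N\#N$ are classical [13, 14, 15].

Section 2 recalls the programs, Section 3 characterizes their feasibility, and Section 4 derives the thresholds. Section 5 treats estimated surrogates, Section 6 gives examples, and Section 7 concludes. Longer proofs are in the appendices.

**Notation.** We write $[a:b]=[a,b]\cap\mathbb Z$, use Euclidean and spectral norms, and mark blocks determined by symmetry with $\star$. A polynomial matrix is SOS if it equals $T^\top T$ for a real polynomial matrix $T$. A polynomial $s$ is strictly SOS if $s-\varepsilon$ is SOS for some $\varepsilon>0$. An eigenvalue $\lambda$ is *unstable* if $\operatorname{Re}\lambda\ge0$ in continuous time, or $|\lambda|\ge1$ in discrete time. A matrix is unstable if it has such an eigenvalue. A real bilinear map $\Psi$ is *nonsingular* if $\Psi(a,b)=0$ implies $a=0$ or $b=0$. We write $r\#s$ for the least $m$ admitting a nonsingular bilinear map $\mathbb R^r\times\mathbb R^s\to\mathbb R^m$. Thus $r\#s\ge s=1\#s$.

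## 2 Problem setting

Consider the system
$$
\dot x=f(x)+\sum_{i=1}^m g_i(x)u_i,\qquad f(0)=0,
$$
with locally Lipschitz vector fields and a compact neighborhood $\mathbb X\subset\mathbb R^n$ of the origin. The $C^1$ lifting $\widehat\Phi$ takes values in $\mathbb R^N$ and satisfies $\|x\|\le\|\widehat\Phi(x)\|\le L_\Phi\|x\|$ on $\mathbb X$. Let $\mathbb V$ be the span of the components of $\Phi=(1,\widehat\Phi)$.

### 2.1 Bilinear surrogate model

SafEDMD performs one experiment for each constant input $e_0=0,e_1,\dots,e_m$. With $g_0=0$, the regression target of experiment $i$ is
$$
\psi_i(x)=\begin{cases}\nabla\widehat\Phi(x)^\top(f(x)+g_i(x))&\text{in continuous time},\\ \widehat\Phi(x(\Delta t;x,e_i))&\text{in discrete time}.\end{cases}
$$
Least squares gives fits $\psi_0\approx A\widehat\Phi$ and $\psi_i\approx b_i+B_i\widehat\Phi$ for $i\ge1$. Set
$$
B_0=[b_1\ \cdots\ b_m],\qquad \tilde B_i=B_i-A,\qquad B(z)=B_0+[\tilde B_1z\ \cdots\ \tilde B_mz],
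$$
and $\tilde B=[\tilde B_1\ \cdots\ \tilde B_m]$. The derivative, or the successor, of $z=\widehat\Phi(x)$ is modeled as
$$
Az+B(z)u+r,\qquad \|r\|\le c_x\|z\|+c_u\|u\|,\tag{1}
$$
with $c_x,c_u>0$. We call the error bound *valid* if it holds for all $x\in\mathbb X$ and $u\in\mathbb R^m$.

### 2.2 Design programs

For $P\succ0$, let $M=-AP-PA^\top$ in continuous time and $M=P-APA^\top$ in discrete time. For $\rho>0$ and functions $L(z)$, $\tau(z)$, define
$$
Q_{\rm c}=\begin{bmatrix}M-BL-L^\top B^\top-(\rho+\tau)I&-P&-L^\top\\ \star&\frac{\tau}{2c_x^2}I&0\\ \star&\star&\frac{\tau}{2c_u^2}I\end{bmatrix},
$$
$$
Q_{\rm d}=\begin{bmatrix}P-\tau I&0&0&AP+BL\\ \star&\frac{\tau}{2c_x^2}I&0&P\\ \star&\star&\frac{\tau}{2c_u^2}I&L\\ \star&\star&\star&P-\rho I\end{bmatrix},
$$
where $B=B(z)$ and $z\in\mathbb R^N$. We study three programs.

- **(P)** $L$ is polynomial, $\tau$ is strictly SOS, and $Q_{\rm c}$ is SOS.
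- **(R)** For some strictly SOS denominator $u_{\rm d}$, the matrix $u_{\rm d}L$ is polynomial, $u_{\rm d}\tau$ is strictly SOS, and $u_{\rm d}Q_{\rm c}$ is SOS.
- **(D)** The conditions of (R) hold with $Q_{\rm d}$ in place of $Q_{\rm c}$.

Since $B_0L+\tilde B(L\otimes z)=B(z)L$, programs (P) and (D) are those of [1, Thms. 3 and 4] with unrestricted degrees. Program (R) is the rational extension suggested in [1]. The performance program [1, Thm. 7] contains $Q_{\rm c}$ as a principal block, so our negative results for (P) apply to it as well.

For $\Delta\in\mathbb R^{N\times N}$, set
$$
M_\Delta=\begin{cases}-(A+\Delta)P-P(A+\Delta)^\top-\rho I&\text{in continuous time},\\ P-(A+\Delta)(P+\rho I)(A+\Delta)^\top&\text{in discrete time}.\end{cases}
$$

**Definition 1.** A program is *solvable* if it has a solution, of any degree, for some $c_x,c_u>0$. A solution is *trivial* if $M_\Delta\succeq0$ for all $\|\Delta\|\le c_x$.

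A trivial solution certifies the input $u=0$. Indeed, every residual in (1) is then of the form $\Delta z$ with $\|\Delta\|\le c_x$. Hence $V(z)=z^\top P^{-1}z$ satisfies $\dot V\le-\rho\|P^{-1}z\|^2$ in continuous time, and $V(z_+)\le z^\top(P+\rho I)^{-1}z$ in discrete time. In particular, $A$ is not unstable. If the error bound is valid, the origin of the uncontrolled plant is locally exponentially stable.

The following identity eliminates the controller from the programs.

**Lemma 2.** *Consider a solution of (P), (R), or (D), and let $Q$ be its matrix $Q_{\rm c}$ or $Q_{\rm d}$. For $v\in\mathbb R^N$ and $\|\Delta\|\le c_x$, put $\xi=(v,\Delta^\top v,-B(z)^\top v)$, with the additional block $-(A+\Delta)^\top v$ in discrete time. Then*
$$
v^\top M_\Delta v=\xi^\top Q(z)\xi+\tau(z)\left(\|v\|^2-\frac{\|\Delta^\top v\|^2}{2c_x^2}-\frac{\|B(z)^\top v\|^2}{2c_u^2}\right).\tag{2}
$$
*In particular, $v^\top M_\Delta v\ge0$ if $\|B(z)^\top v\|\le c_u\|v\|$ for some $z\in\mathbb R^N$.*

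*Proof.* In the expansion of $\xi^\top Q\xi$, the terms containing $L$ cancel, and the others give (2). The last claim follows from $Q(z)\succeq0$ and $\tau(z)>0$. ∎

## 3 Exact feasibility conditions

For $\hat z=(z_0,z)\in\mathbb R^{N+1}$, define the $\mathbb R^m$-valued bilinear maps
$$
F_\infty(v,z)=(v^\top\tilde B_iz)_{i=1}^m,\qquad F(v,\hat z)=z_0B_0^\top v+F_\infty(v,z).
$$
Thus $F(v,(1,z))=B(z)^\top v$. Choosing $(B_0,\tilde B)$ is the same as choosing $F$.

**Definition 3.** A surrogate is *regular* if the Jacobians of $F$ and $F_\infty$ have rank $m$ at all of their respective complex zeros with both arguments nonzero.

By Bertini's theorem [16, Thm. II.8.18] and elimination theory, the non-regular pairs $(B_0,\tilde B)$ form a proper algebraic subset. The regular pairs therefore form an open set of full measure.

**Theorem 4.** *Let the surrogate be regular, let $P\succ0$, and consider the condition*
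$$
v^\top Mv>0\quad\text{for all real }v\ne0,\ \hat z\ne0\text{ with }F(v,\hat z)=0.\tag{3}
$$

*(a) Program (R) in continuous time, and (D) in discrete time, is solvable with this $P$ if and only if (3) holds.*

*(b) If (3) holds and $F_\infty$ is nonsingular, then (P) is solvable with this $P$.*

*(c) If $F_\infty$ is singular and $m\ne2N-2$, then every solution of (P) is trivial, for all $c_x,c_u>0$.*

*Proof.* See Appendix A. ∎

Every solution of (P) solves (R) with $u_{\rm d}=1$. Thus, for a regular surrogate with unstable $A$ and $m\ne2N-2$, program (P) is solvable exactly when (3) holds for some $P$ and $F_\infty$ is nonsingular.

Condition (3) asks for control authority only in the directions $v$ where $v^\top Mv\le0$. Part (c) is much more restrictive. One real zero of $F_\infty$ rules out all nontrivial solutions, even if the drift is strongly stable in its direction.

## 4 Input thresholds

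Fix an unstable $A\in\mathbb R^{N\times N}$, and let $k$ be the largest geometric multiplicity of its unstable eigenvalues. A linear system with drift $A$ needs $k$ inputs to be stabilizable, and $k=1$ for almost every unstable $A$. Let $m_{\rm P}$, $m_{\rm R}$, and $m_{\rm D}$ be the least $m$ for which the respective program is solvable on a set of pairs $(B_0,\tilde B)$ that is not Lebesgue null.

**Theorem 5.** *For every unstable $A$, we have $m_{\rm R}=k\#(N+1)$ in continuous time and $m_{\rm D}=k\#(N+1)$ in discrete time. Moreover,*
$$
\max\{N\#N,\ k\#(N+1)\}\le m_{\rm P}\le\max\{N\#N,\ N+k\}.\tag{4}
$$
*In particular, if $k=1$, then*
$$
m_{\rm R}=m_{\rm D}=N+1,\qquad m_{\rm P}=\max\{N\#N,\ N+1\}.
$$
*Below the lower bounds, the respective program is not solvable for any regular surrogate. At and above the upper bounds, it is solvable on a nonempty open set.*

*Proof.* See Appendix B. ∎

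**Corollary 6.** *Uniformly over unstable $A$, we have $m_{\rm P}=2N-O(\log N)$. If $k=1$ and $N=2^j+1$ with $j\ge1$, then $m_{\rm P}=2N-2$.*

*Proof.* Appendix B shows $N\#N\le2N-2$ for $N\ge2$, so $m_{\rm P}\le2N$. Hopf's theorem [13] gives $N\#N\ge2^{j+1}$ for $N>2^j$, which proves the second claim.

A nonsingular bilinear map $\mathbb R^N\times\mathbb R^N\to\mathbb R^m$ with $m>N$ yields an immersion of $\mathbb{RP}^{N-1}$ in $\mathbb R^{m-1}$ [14]. By (4), this applies to $m=m_{\rm P}$. Davis [15] proved that $\mathbb{RP}^{2(\ell+\nu-1)}$ does not immerse in $\mathbb R^{4\ell-2\nu}$, where $\nu$ is the number of ones in the binary expansion of $\ell\ge1$. For large $N$, take $\ell=\lfloor(N-1)/2-\log_2N\rfloor$. Then $\nu\le\log_2N$ and $2(\ell+\nu-1)\le N-1$. Hence $m_{\rm P}>4\ell-2\nu=2N-O(\log N)$. ∎

Hopf's bound and multiplication in the four normed division algebras give $N\#N$ for $N\le8$. Together with Corollary 6, they yield the following values for $k=1$.

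| $N$ | 2 | 3 | 4 | 5 | 6 | 7 | 8 | 9 | 17 |
|---|---|---|---|---|---|---|---|---|---|
| $m_{\rm R}=m_{\rm D}$ | 3 | 4 | 5 | 6 | 7 | 8 | 9 | 10 | 18 |
| $m_{\rm P}$ | 3 | 4 | 5 | 8 | 8 | 8 | 9 | 16 | 32 |

Denominators thus do help in continuous time, as anticipated in [1]. However, our solutions of (R) have affine $L$ and constant $\tau$, so the denominator is needed only in the certificate. For example, if $N=9$, $k=1$, and $10\le m\le15$, an open set of surrogates admits an affine $L$ with $Q_{\rm c}(z)\succeq0$ everywhere, while (P) has no solution of any degree.

The next result shows that neither the quadratic Lyapunov function nor the controller class causes these thresholds.

**Proposition 7.** *In continuous time, let $A$ be unstable and $m\ge k+1$. There are $P\succ0$ and a nonempty open set of pairs $(B_0,\tilde B)$ with the following property. For each pair, there are $\kappa,\varepsilon,c_x,c_u>0$ such that the feedback $u=-\kappa B(z)^\top P^{-1}z$ gives $\dot V\le-\varepsilon\|P^{-1}z\|^2$ for all $z\in\mathbb R^N$ and all residuals in (1).*

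*Proof.* See Appendix C. ∎

The Lyapunov inequality involves only $v=P^{-1}z$, whereas the matrix inequality lets $v$ and $z$ vary independently. For $k=1$, this step raises the number of inputs from at most two to $N+1$. Requiring an SOS certificate without a denominator raises it further to $\max\{N\#N,N+1\}$.

## 5 Surrogate models estimated from data

Estimated surrogates need not be regular, since some of their rows may be identified exactly. For $m\le N$, a simpler condition suffices.

**Proposition 8.** *If $\tilde B_1^\top v,\dots,\tilde B_m^\top v$ are linearly independent for one $v\in\mathbb R^N$, then every solution of (P), (R), or (D) is trivial. For $m=1$, the assumption is $\tilde B\ne0$.*

*Proof.* Some $m\times m$ minor of these vectors is a nonzero polynomial in $v$, so they are independent for a dense set of $v$. For each such $v$, the linear equations $v^\top\tilde B_iz=-v^\top b_i$, $i\in[1:m]$, have a solution $z$. Lemma 2 gives $v^\top M_\Delta v\ge0$, and continuity extends this to all $v$. ∎

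**Assumption 9.**

1. The functions $\widehat\Phi,\psi_1,\dots,\psi_m$ are real analytic on a connected open set $U\supset\mathbb X$, and the components of $\Phi$ are linearly independent.
2. Each experiment uses its own $d\ge N+1$ states. All states are drawn independently from a distribution with a density on $\mathbb X$.
3. For each $i\in[1:m]$, some component of $\psi_i$ does not belong to $\mathbb V$.

The third item says that the dictionary is not exactly invariant under the input $e_i$. The violation may be arbitrarily small.

**Theorem 10.** *Let Assumption 9 hold and $m\le N$. With probability one, every solution of (P), (R), or (D) for the SafEDMD surrogate is trivial, simultaneously for all degrees and all $c_x,c_u>0$. If the origin of the uncontrolled plant is not locally exponentially stable, then almost surely these programs have no solution with a valid error bound.*

*Proof.* See Appendix D. ∎

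## 6 Examples

**The example of [1].** The system is $\dot x_1=-2x_1$, $\dot x_2=x_2-x_1^2+u$ on $[-1,1]^2$, with
$$
\widehat\Phi=(x_1,\ x_2,\ x_2-x_1^2/5,\ x_1x_2).
$$
The third observable satisfies $\dot z_3=z_3+u$ and is almost surely identified exactly. Hence $A$ has the eigenvalue $1$ in continuous time and $e^{\Delta t}$ in discrete time. The last component of $\psi_1$ contains $x_1^3$ with coefficient $-1$ and $e^{-2\Delta t}(e^{-4\Delta t}-e^{\Delta t})/5$, respectively, so it lies outside $\mathbb V$. By Theorem 10, none of the programs is solvable, almost surely, when the experiments are sampled independently.

In continuous time, independence between the experiments is not needed. The coefficient of $u$ in $\frac{\rm d}{{\rm d}t}(x_1x_2)$ is $x_1\in[-1,1]$. Every valid error bound with $c_u<1$ therefore forces $\tilde B\ne0$, and Proposition 8 applies. The stabilization example of [1] uses $c_u=0.1$.

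Under these assumptions, the numerical solutions reported in [1] cannot be exact solutions of the stated programs. This does not contradict the stability theorems of [1], which are sufficient conditions. Nor does it show that the computed controllers fail to stabilize the plant.

**The inverted pendulum.** Let $\dot x_1=x_2$, $\dot x_2=\sin x_1-bx_2+u$, and let $\mathcal L$ be the generator for $u=1$. For $j\ge4$, the function $\mathcal L^jx_1$ is a polynomial in $x_2$ with leading term $\sin^{(j-2)}(x_1)\,x_2^{j-2}$. No finite-dimensional space containing $x_1$ is therefore invariant. Thus Theorem 10 excludes (P) and (R) for every analytic dictionary containing $x_1$.

**A plant for which no surrogate works.** Consider
$$
\dot x=x-2x^3+(1-x^2)u,\qquad\mathbb X=[-2,2].
$$
The feedback $u=-2x$ gives $\dot x=-x$. Take any lifting and any continuous-time surrogate with a valid error bound. At $x=1$, letting $|u|\to\infty$ in (1) gives $\|B(\widehat\Phi(1))\|\le c_u$. By Lemma 2, every solution of (P) or (R) is trivial. Then $V\circ\widehat\Phi$ decreases strictly along the drift on $\mathbb X\setminus\{0\}$, which is impossible because $f(1/\sqrt2)=0$.

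## 7 Conclusion

For regular surrogates with unstable drift, the global SOS designs need more inputs than observables, and the polynomial design needs asymptotically twice as many. Higher degrees and smaller error bounds do not change this. A design with few inputs must therefore restrict the lifted region, use the relation $v=P^{-1}z$, or impose structure on the surrogate, such as $\tilde B=0$. Our thresholds do not concern such modifications or the regional LMI design of [3]. The case $m=2N-2$ of Theorem 4(c) remains open, as does the exact value of $m_{\rm P}$ for those $k>1$ where the bounds in (4) differ.

## A Proof of Theorem 4

Let $Y$ be the complex zero set of $F$ in $\mathbb P^{N-1}\times\mathbb P^N$, and let $Y_\infty=Y\cap\{z_0=0\}$. By regularity, $Y$ and $Y_\infty$ are empty or smooth of dimensions $2N-1-m$ and $2N-2-m$, respectively. At each point of $Y_\infty$, the function $z_0$, read in an affine chart, is part of a local coordinate system on $Y$. At real points, the same holds on the real manifold $Y(\mathbb R)$. Consequently,
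$$
\text{every real point of }Y_\infty\text{ is a limit of real points of }Y\setminus Y_\infty.\tag{5}
$$

### A.1 Necessity in (a)

For a solution of (R) or (D), Lemma 2 with $\Delta=0$ gives $v^\top M_0v\ge0$ at each real point of $Y\setminus Y_\infty$. By (5), this holds on all of $Y(\mathbb R)$. In continuous time, $M=M_0+\rho I$, which proves (3). In discrete time, $v^\top Mv=v^\top M_0v+\rho\|A^\top v\|^2$ is positive if $A^\top v\ne0$. Otherwise, it equals $v^\top Pv>0$.

### A.2 Sufficiency in (a) and proof of (b)

We use the following cases of [10, Cor. 2.4 and Thm. 4.2].

**Lemma 11** (Cimprič). *Let $H$ and $G$ be symmetric real polynomial matrices of equal size, with $H(z)\succ0$ for all $z\in\mathbb R^N$.*

*(i) There is a scalar SOS polynomial $s$ such that $(1+s)H-I$ is SOS.*

*(ii) If $\{z\mid G(z)\not\succ0\}$ is compact, there is a scalar SOS polynomial $s$ such that $H+sG$ is SOS.*

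Assume (3). By compactness, there are $\kappa,\varepsilon>0$ with $v^\top Mv+\kappa\|F(v,\hat z)\|^2\ge4\varepsilon$ for all unit vectors $v,\hat z$. Hence
$$
M+\Gamma(z)\succeq4\varepsilon I,\qquad\Gamma(z)=\frac{\kappa B(z)B(z)^\top}{1+\|z\|^2}.\tag{6}
$$

*Continuous time.* Put $\eta=\varepsilon/\kappa$ and $\sigma=\kappa+\sigma_1$, where the SOS polynomial $\sigma_1$ is chosen below. Set
$$
L=-\sigma B^\top,\quad\tau=\eta\sigma,\quad\rho=\varepsilon,\quad2c_u^2=\eta,\quad2c_x^2=\varepsilon^2/\|P\|^2.
$$
Then $\tau$ is strictly SOS. With $H=M-3\varepsilon I+\kappa BB^\top$ and $G=BB^\top-\eta I$, we have
$$
Q_{\rm c}=\sigma\begin{bmatrix}B\\0\\I\end{bmatrix}\begin{bmatrix}B\\0\\I\end{bmatrix}^{\!\top}
+\begin{bmatrix}\varepsilon I&-P&0\\-P&\frac{\tau}{2c_x^2}I&0\\0&0&0\end{bmatrix}
+\operatorname{diag}(H+\sigma_1G,\,0,\,0).
$$
The first summand is SOS. So is the second, because $\tau/(2c_x^2)-\|P\|^2/\varepsilon$ is SOS. Moreover, (6) gives $H\succeq\varepsilon I$.

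For (R), take $\sigma_1=0$ and $u_{\rm d}=1+s$, with $s$ from Lemma 11(i).

For (P), nonsingularity gives $\|F_\infty(v,z)\|\ge\theta\|v\|\|z\|$ for some $\theta>0$. Thus $G(z)\succ0$ for large $\|z\|$, and Lemma 11(ii) provides $\sigma_1$ such that $H+\sigma_1G$ is SOS.

*Discrete time.* Define
$$
K=-\kappa B^\top\big((1+\|z\|^2)P+\kappa BB^\top\big)^{-1}A,\qquad T=P(P+\Gamma)^{-1}.
$$
The functions $\Gamma$, $K$, $T$, and $T^{-1}$ are bounded on $\mathbb R^N$, and $A_K:=A+BK=TA$. By (6),
$$
A_KPA_K^\top\preceq T(P+\Gamma-4\varepsilon I)T^\top\preceq P-4\varepsilon TT^\top.
$$
Taking a Schur complement and using boundedness, we find $\delta>0$ such that
$$
\begin{bmatrix}P&A_KP\\ \star&P\end{bmatrix}\succeq3\delta I\quad\text{for all }z.
$$
Set $L=KP$ and $\tau=\rho=\delta$. Choose $c_x,c_u>0$ with $2c_x^2P^2+2c_u^2L^\top L\preceq\delta^2I$ for all $z$. The Schur complement of the two middle blocks of $Q_{\rm d}$ is then at least $\delta I$, so $Q_{\rm d}\succ0$.

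The positive polynomial $D=\det((1+\|z\|^2)P+\kappa BB^\top)$ clears the denominators of $L$. Apply Lemma 11(i) to $\operatorname{diag}(D,DQ_{\rm d})$. Then $u_{\rm d}=(1+s)D$ is strictly SOS and $u_{\rm d}Q_{\rm d}$ is SOS, which solves (D).

### A.3 Proof of (c)

Since $F_\infty$ is singular, $Y_\infty$ has a real point. Its dimension is nonnegative and $m\ne2N-2$, so $m\le2N-3$ and $N\ge2$. We will show that every square in the certificate agrees on $Y$ with the square of a linear form in $v$.

We write $\mathcal O(a,b)$ for the line bundle of forms of bidegree $(a,b)$. The first lemma is a standard Koszul computation.

**Lemma 12.** *Let $p,q\ge1$, and let $Z\subset\mathbb P^p\times\mathbb P^q$ be cut out transversally by $m<p+q$ bilinear forms. For $0\le a\le q$, restriction is a bijection from the forms of degree $a$ on $\mathbb P^p$ onto $H^0(Z,\mathcal O_Z(a,0))$.*

*Proof.* The Koszul complex resolves the twisted ideal sheaf $\mathcal I_Z(a,0)$ by
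$$
\mathcal K_j=\mathcal O(a-j,-j)^{\oplus\binom mj},\qquad j\in[1:m].
$$
We use the Künneth formula and the cohomology of projective space [16, Thm. III.5.1]. For $j\le q$, the bundle $\mathcal O_{\mathbb P^q}(-j)$ has no cohomology, and neither has $\mathcal K_j$. For $j>q$, both twists are negative, so $\mathcal K_j$ can have cohomology only in degree $p+q>j$. Thus $H^{j-1}(\mathcal K_j)=H^j(\mathcal K_j)=0$ for all $j$. Splitting the resolution into short exact sequences gives $H^0(\mathcal I_Z(a,0))=H^1(\mathcal I_Z(a,0))=0$, which proves the claim. ∎

Lemma 12 applies to $Y$ with $(p,q)=(N-1,N)$ and to $Y_\infty$ with $(p,q)=(N-1,N-1)$. The case $a=0$ shows that both are connected. Being smooth, they are irreducible. Since $Y_\infty$ has a smooth real point, its real points are Zariski dense in it.

**Lemma 13.** *Let $s(v,z)$ be a real polynomial that is linear in $v$. Suppose that $|s(v,z)|\le C\|v\|$ for all real $v,z$ with $B(z)^\top v=0$. Then there is a real linear form $\lambda$ such that $s(v,z)=\lambda(v)$ for all complex $v,z$ with $B(z)^\top v=0$.*

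*Proof.* The expression $\tilde s=s(v,z/z_0)$ is a rational section of $\mathcal O_Y(1,0)$, regular outside the irreducible divisor $Y_\infty$. Suppose that it has a pole of order $e\ge1$ along $Y_\infty$. Since $z_0$ vanishes there to first order, $z_0^e\tilde s$ is a regular section of $\mathcal O_Y(1,e)$ that is not identically zero on $Y_\infty$. By density, it is nonzero at some real point of $Y_\infty$.

In an affine chart, approach this point through real points of $Y\setminus Y_\infty$, using (5). Then $v$ stays bounded while $|\tilde s|$ grows like $|z_0|^{-e}$. This contradicts the hypothesis.

Hence $\tilde s$ has no polar divisor and is regular on the smooth variety $Y$. By Lemma 12 with $a=1$, it is the restriction of a unique complex linear form $\lambda$. Both $Y$ and $s$ are invariant under conjugation, so uniqueness makes $\lambda$ real. ∎

Now take a solution of (P) and $\|\Delta\|\le c_x$. Both $Q_{\rm c}$ and $\tau$ are SOS, the vector $\xi$ is linear in $v$, and $I-\Delta\Delta^\top/(2c_x^2)\succ0$. Therefore (2) is a polynomial identity of the form
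$$
v^\top M_\Delta v=\sum_js_j(v,z)^2-\frac{\tau(z)}{2c_u^2}\sum_{i=1}^m\big(B(z)^\top v\big)_i^2,
$$
with real polynomials $s_j$ that are linear in $v$.

At real solutions of $B(z)^\top v=0$, it gives $s_j^2\le\|M_\Delta\|\|v\|^2$. Lemma 13 then provides real linear forms $\lambda_j$ such that the quadratic form
$$
v^\top M_\Delta v-\sum_j\lambda_j(v)^2
$$
vanishes on $Y\setminus Y_\infty$, and hence on $Y$. By Lemma 12 with $a=2\le N$, this form is zero. Thus $M_\Delta\succeq0$, and the solution is trivial. ∎

## B Proof of Theorem 5

We begin with three elementary facts.

*Fact 1. For every $P\succ0$, the form $v^\top Mv$ is nonpositive on a real subspace of dimension $k$.* Take an unstable eigenvalue $\lambda$ of $A^\top$ with a $k$-dimensional complex eigenspace. On this space, $v^*Mv$ equals $-2\operatorname{Re}\lambda\cdot v^*Pv$ in continuous time and $(1-|\lambda|^2)v^*Pv$ in discrete time. By the Courant–Fischer theorem, the real symmetric matrix $M$ has at least $k$ nonpositive eigenvalues.

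*Fact 2. There are $P\succ0$ and $E\in\mathbb R^{N\times k}$ of rank $k$ such that $M$ is positive definite on $\ker E^\top$.* By the Hautus test, $(A,E)$ is stabilizable for generic $E$. Choose $K$ such that $A+EK$ is stable, and let $P$ solve the strict Lyapunov inequality for $(A+EK)^\top$. On $\ker E^\top$, the terms containing $K$ vanish.

*Fact 3. We have $N\#N\le2N-2$ for $N\ge2$.* Identify $\mathbb R^N$ with the polynomials of degree at most $N-1$. The Wronskian $p'q-pq'$ has degree at most $2N-4$, hence $2N-3$ coefficients. It vanishes only if $p$ and $q$ are linearly dependent. Appending the inner product of the coefficient vectors gives a nonsingular map.

**Lower bounds.** Suppose that one of the programs is solvable for a regular surrogate. Then (3) holds by Theorem 4(a). For the subspace $W$ of Fact 1, the restriction of $F$ to $W\times\mathbb R^{N+1}$ is nonsingular. Hence $m\ge k\#(N+1)$.

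If $m<N\#N$, then $N\ge2$, the map $F_\infty$ is singular, and $m\le2N-3$ by Fact 3. By Theorem 4(c), every solution of (P) is trivial. Since $A$ is unstable, there is none.

**Upper bounds.** Fix $P$ and $E$ from Fact 2. Condition (3) and nonsingularity of $F_\infty$ each say that $F$ has no zero on a fixed compact set. Both conditions are therefore open. Regular surrogates are open and dense, so by Theorem 4 it suffices to find one $F$ satisfying the relevant conditions.

For (R) and (D), let $m\ge k\#(N+1)$. Take a nonsingular map $\Psi:\mathbb R^k\times\mathbb R^{N+1}\to\mathbb R^m$ and set $F(v,\hat z)=\Psi(E^\top v,\hat z)$. Every zero with $\hat z\ne0$ has $v\in\ker E^\top$, so (3) holds.

For (P), let $m\ge\max\{N\#N,N+k\}$. Choose linear coordinates $(v_+,v_-)$ with $v_+=E^\top v$, and a nonsingular map $\Psi:\mathbb R^N\times\mathbb R^N\to\mathbb R^m$. The triples $(C,w,z)\in\mathbb R^{m\times k}\times\mathbb R^k\times\mathbb R^N$ with
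$$
\|w\|=1,\qquad Cw+\Psi((w,0),z)=0
$$
form a manifold of dimension $(k-1)+N+m(k-1)<mk$. Hence some $C$ occurs in no such triple. For $t>0$, put
$$
F^t(v,\hat z)=z_0Cv_++\Psi((v_+,tv_-),z).
$$
The part $F^t_\infty$ is nonsingular. The map $F^1$ has no zero with $v_-=0$, $v_+\ne0$, and $\hat z\ne0$. By compactness, there is $c>0$ such that all its zeros with $\hat z\ne0$ satisfy $\|v_+\|\le c\|v_-\|$. Those of $F^t$ then satisfy $\|v_+\|\le ct\|v_-\|$. For small $t$, Fact 2 shows that $v^\top Mv>0$ for all nonzero $v$ in this cone. Thus $F^t$ satisfies (3). ∎

## C Proof of Proposition 7

Take $P$ and $E$ from Fact 2. Choose $\varepsilon>0$ such that the compact set
$$
\mathcal C=\{w\mid\|w\|=1,\ w^\top Mw\le2\varepsilon\}
$$
does not meet $\ker E^\top$. Start from $B_0=[E\ \ 0]$, $\tilde B_{k+1}=I$, and $\tilde B_i=0$ for all other $i$. For $w\in\mathcal C$, the vectors $B_0^\top w=(E^\top w,0)$ and $F_\infty(w,Pw)=(w^\top Pw)e_{k+1}$ are linearly independent. By compactness, this persists on an open neighborhood of $(B_0,\tilde B)$. For each surrogate in it, there is $\theta>0$ with
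$$
\|B_0^\top w+tF_\infty(w,Pw)\|\ge\theta\qquad\text{for all }w\in\mathcal C,\ t\in\mathbb R.
$$

Write $v=P^{-1}z$ and $\beta=B(z)^\top v$. Then $\|\beta\|\ge\theta\|v\|$ whenever $v/\|v\|\in\mathcal C$. With $\kappa=(2\varepsilon+\|M\|)/\theta^2$, we obtain $v^\top Mv+\kappa\|\beta\|^2\ge2\varepsilon\|v\|^2$ for all $z$. For $u=-\kappa\beta$, the bound (1) gives
$$
2v^\top r\le(2c_x\|P\|+\kappa c_u^2)\|v\|^2+\kappa\|\beta\|^2.
$$
If $2c_x\|P\|+\kappa c_u^2\le\varepsilon$, it follows that
$$
\dot V=-v^\top Mv-2\kappa\|\beta\|^2+2v^\top r\le-\varepsilon\|v\|^2.\qquad∎
$$

## D Proof of Theorem 10

We use the standard fact that a nonzero analytic function on a connected open set vanishes only on a null set. For a related zero–one law in system identification, see [17].

*Step 1: one regression.* Let $\psi\notin\mathbb V$ be a scalar analytic function on $U$. For samples $x_1,\dots,x_d$, put $X=[\Phi(x_1)\ \cdots\ \Phi(x_d)]$ and $y=(\psi(x_j))_{j=1}^d$. If $X$ has full row rank, the least-squares coefficient is $\vartheta=(XX^\top)^{-1}Xy$. Fix $a\in\mathbb R^{N+1}\setminus\{0\}$ and $\gamma\in\mathbb R$. We claim that, almost surely, $X$ has full row rank and $a^\top\vartheta\ne\gamma$.

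This event is the set where the analytic function
$$
h=\det(XX^\top)\big(a^\top\operatorname{adj}(XX^\top)Xy-\gamma\det(XX^\top)\big)
$$
on $U^d$ is nonzero. It therefore suffices to find one sample with $h\ne0$.

Since $\psi\notin\mathbb V$, the vectors $(\Phi(x),\psi(x))$, $x\in U$, span $\mathbb R^{N+2}$. Thus $N+1$ of them complete $(a,\gamma)$ to a basis. Likewise, $N+1$ of the vectors $\Phi(x)$ form a basis of $\mathbb R^{N+1}$. The two corresponding determinants are nonzero analytic functions on the connected set $U^{N+1}$, so they are simultaneously nonzero at some $(x_1,\dots,x_{N+1})$.

Repeat the last point to obtain $d$ samples. Then $X$ has full row rank and the regression interpolates, so $(\vartheta,-1)$ is orthogonal to every $(\Phi(x_j),\psi(x_j))$. It cannot also be orthogonal to the remaining basis vector $(a,\gamma)$. Hence $h\ne0$, which proves the claim.

*Step 2: all inputs.* By Assumption 9, each set $\{v\mid v^\top\psi_i\in\mathbb V\}$, $i\in[1:m]$, is a proper subspace of $\mathbb R^N$. Fix $v$ outside their union. The least-squares coefficient of $v^\top\psi_i$ is $(b_i^\top v,B_i^\top v)$.

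Condition on the experiments $0,\dots,i-1$. Since $i-1<N$, there is $\zeta\ne0$ orthogonal to $\tilde B_1^\top v,\dots,\tilde B_{i-1}^\top v$. Experiment $i$ is independent of the earlier ones. Step 1 with $a=(0,\zeta)$ and $\gamma=\zeta^\top A^\top v$ therefore gives $\zeta^\top\tilde B_i^\top v\ne0$ almost surely. By induction, $\tilde B_1^\top v,\dots,\tilde B_m^\top v$ are almost surely linearly independent.

This event does not depend on $c_x$, $c_u$, or the degrees. On it, Proposition 8 shows that every solution is trivial. The last assertion of the theorem follows from the discussion after Definition 1. ∎
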